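# Quantized Average Consensus over Digraphs with Unknown Delays and In-Degrees Takes $\tilde\Theta(nD)$ Broadcasts in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many transmissions quantized average consensus requires on a strongly connected digraph with delayed links. Nodes have identifiers from a known polynomial range and know their out-neighbors, but not their in-degree or the exact network size. Delays are finite, order-preserving, time-varying and fixed in advance, and no bound on them is known. We give a randomized event-triggered algorithm with which every node obtains the exact average and halts. It is always correct, and on $n$ nodes with diameter $D$ it makes $nD\,\mathrm{polylog}\,n$ local broadcasts of logarithmic length, in expectation and with high probability. We then show that, for every $D$ between a constant and $n$, every protocol needs $\Omega(nD)$ expected transmissions in the worst case when the initial values range over $\{0,\dots,D\}$. This holds even with unbounded messages, synchronized clocks, constant error probability and no halting requirement. If nodes must halt, three initial values suffice for the lower bound.

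**Index Terms.** Quantized average consensus, event-triggered algorithms, digraphs, delays, distributed termination, communication complexity.

## I. INTRODUCTION

Networks of sensors and mobile agents often need the average of values held by their members. Links and memories are digital, which has led to an extensive study of *quantized* average consensus on undirected graphs [1], [2] and on digraphs [3], [4]. Transmitting also consumes energy. For this reason, many protocols are *event-triggered*, so that a node transmits only when a local condition calls for it.

Rikos and Hadjicostis [5] combined the two features in their mass splitting algorithm, in which a node needs to know only its out-neighbors. Pieces of mass perform random walks and are equalized when they meet. The walks never stop, and the convergence estimate in [5] is exponential in the network size. That paper leaves two tasks for future work: handling transmission delays, and letting the nodes detect that consensus has been reached. Later protocols cease transmitting after polynomially many synchronous steps [6], or terminate by using knowledge of the diameter [7]. Behind this work lies a basic question: how few transmissions can suffice?

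On an undirected graph with a designated root, three broadcasts per node suffice under any delays, by the echo algorithm [8]. One-way links provide no such acknowledgments. Flooding every value takes $n^2$ broadcasts, and the algorithms of Afek and Gafni [9] for asynchronous unidirectional networks with $m$ links take $O(nm)$ point-to-point messages. Goldreich and Sneh [10] showed that flooding is nearly optimal when links may fail permanently, but their bound does not cover links that are merely slow. Kuhn and Oshman [11] proved lower bounds for aggregation in synchronous digraphs, which concern time rather than transmissions.

In this paper we answer the question for nodes that have identifiers and know their out-neighbors, but not their in-degree or the exact network size. The delays are arbitrary, but do not depend on the protocol's random choices. In the worst case, and up to logarithmic factors, *the average number of transmissions per node equals the diameter*.

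- Theorem 1 gives an algorithm that computes the exact average and halts after $nD\,\mathrm{polylog}\,n$ short broadcasts in expectation, for identifiers of polynomial size. It settles both tasks of [5] in this model, and its cost is nearly linear when the diameter is polylogarithmic.
- Theorem 2 shows that, for $224\le D\le n$, every protocol needs $\Omega(nD)$ expected transmissions. It applies to halting protocols with at least three initial values. It also applies to protocols that, as in [5], need only settle on the floor or ceiling of the average, provided the initial values range over $\{0,\dots,D\}$.

Several ingredients have earlier sources. Building an in-tree by revising pointers that close cycles is related to [9] and to Wilson's cycle popping [12]. Random ranks limit searches as in Cohen [13]. Finding a link by cancelling the contributions of its two ends follows King, Kutten and Thorup [14]. Withholding a link until the network falls silent goes back to Burns [15]. What is new in the algorithm is an in-tree that does not depend on the delays, and that the nodes can build without ever being told that their pointers are final.

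## II. PRELIMINARIES

The network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and no self-edges. A link $u\to x$ has *tail* $u$ and *head* $x$. We write $\mathrm{dist}(u,x)$ for directed distance and $D$ for the diameter. Logarithms are to base 2.

Nodes have distinct identifiers in $\{1,\dots,N\}$. Each node knows $N$, its own identifier and those of its out-neighbors. It does not know $n$, $D$ or its in-degree. A *transmission* is one broadcast to all out-neighbors, and it carries the sender's identifier. A message for a single out-neighbor is a broadcast with an address, as suggested in [5].

Time steps are $k=0,1,2,\dots$. A message sent at step $k$ arrives over link $e$ at step $a_e(k)>k$. Each $a_e$ is finite and nondecreasing, and links preserve the order of messages. The functions $a_e$ are unknown to the nodes and are fixed before the execution. At each step a node first reads all arrivals, ordered by sender and then by order of sending. It may then make finitely many transmissions, each of which is counted.

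We use the following inequality of Bellare and Rompel [16]. Let $\kappa\ge4$ be even, and let $S$ be a sum of $\kappa$-wise independent random variables in $[0,1]$, with mean $\mu$. Then for $\alpha>0$,

$$
\Pr(|S-\mu|\ge\alpha)\le 8\left(\frac{\kappa\mu+\kappa^2}{\alpha^2}\right)^{\kappa/2}.\tag{1}
$$

## III. PROBLEM FORMULATION

Each node $v$ has an initial value $y_v[0]\in\{0,\dots,K\}$ and maintains an output $q_v^s[k]$. Let

$$
q=\frac1n\sum_{v\in\mathcal V}y_v[0].
$$

An execution reaches *quantized average consensus* if, from some step onward, $q_v^s[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}$ for every $v$. It reaches *exact average consensus* if, from some step onward, every output is a ratio of integers equal to $q$. It *terminates* if every node eventually halts, which irrevocably fixes its output.

The *cost* of an execution is its total number of transmissions. We seek the smallest expected cost that can be guaranteed over all digraphs of given size and diameter, all initial values and all delays.

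## IV. QUANTIZED AVERAGING ALGORITHM WITH RANKED EXITS

Every node draws a rank and searches, in breadth-first order, for a link that leads it toward a higher rank. The lower-ranked nodes carry the feedback for this search. The highest-ranked node finds no such link, and its search collects all the mass.

**Initialization.** Each node draws a uniform rank from $\{1,\dots,N^8\}$, with ties broken by identifier. We write $u\prec v$ if $u$ has lower rank than $v$, and $v^*$ for the highest node.

Let $\kappa=2\lceil10\log N\rceil$, and let $p$ be the least prime above $N^2$, so that $p\le2N^2$. The identifiers of the two ends of a link determine its *key* in $\{1,\dots,N^2\}$. A *hash function* is a uniformly random polynomial of degree less than $\kappa$ over $\mathbb F_p$, applied to keys. Its values, represented in $\{1,\dots,p\}$, are uniform and $\kappa$-wise independent.

Node $r$ uses independent hash functions $h_{r,t}$ and $g_{r,t,i}$. For $r$, a link $e$ with tail $u$ has

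- *phase* $t=\mathrm{dist}(r,u)$,
- *batch* $i=\lfloor\log h_{r,t}(e)\rfloor$,
- *position* $(g_{r,t,i}(e),\mathrm{key}(e))$.

The *order of $r$* sorts all links lexicographically by phase, batch and position.

**The target tree.** We define a pointer $\pi(r)$ for each $r\ne v^*$, in increasing order of rank. The *$r$-route* of a node $w$ is the sequence $w,\pi(w),\pi(\pi(w)),\dots$, stopped at the first node $\succeq r$. The *basin* $B(r)$ consists of the nodes whose $r$-route ends at $r$. A link is *good* for $r$ if its head is in $B(r)$, and *bad* otherwise. The *exit* $e(r)$ is the first bad link in the order of $r$, and $\pi(r)$ is its head.

The exit exists because $v^*\notin B(r)$. The pointers never form a cycle, since the highest node $v$ of a cycle would have $\pi(v)\in B(v)$. Hence all routes are finite, and $B(v^*)=\mathcal V$.

Let $X(r)$ be the set of nodes whose distance from $r$ is at most the phase of $e(r)$, and let $X(v^*)=\mathcal V$. Every node of $X(r)\setminus\{r\}$ is the head of a link preceding $e(r)$, so $X(r)\subseteq B(r)$. Also, $v\in B(z)$ implies $B(v)\subseteq B(z)$. It follows that

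$$
v\in B(z)\setminus\{z\}\ \Longrightarrow\ \text{all links up to and including } e(v) \text{ in the order of } v \text{ have heads in } B(z).\tag{2}
$$

The nodes build this tree by the five rules below. Messages concerning the search of $r$ carry its rank and identifier, and floods carry serial numbers.

**Rule 1. Flooding.** Node $r$ has $r$-depth 0, and other nodes acquire an $r$-depth by Rule 2. A *flood* issued by $r$ during its phase $t$ is broadcast once by every node of $r$-depth at most $t$, which appends its depth. Floods are forwarded in the order in which they are first heard.

**Rule 2. Launching.** To *launch* batch $i$ of phase $t$, node $r$ floods $t$, $i$ and $h_{r,t}$. A link $u\to x$ of this batch *lands* when $x$ hears the flood from $u$. Node $x$ then records the link and takes $r$-depth $t+1$ if it has none. If $x\prec r$, it also *joins* $r$.

**Rule 3. Forwarding.** A node $v$ holds at most one *candidate* link at a time. It numbers its candidates consecutively and announces each by a flood.

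For every $r$ that it has joined, $v$ keeps an *outbox* with at most four items: a join, and its newest ping, query and report for $r$. Just after announcing a candidate, $v$ floods all items in its outboxes, joins first. While it holds the candidate, it also floods each new item. These floods name the candidate and its number. An announcement or item is *delivered* when the head of the candidate hears it from the tail.

A node $x\succ r$ ignores delivered items for $r$. If the join of $v$ is delivered to $x\preceq r$, then $x$ joins $r$, unless $x=r$. The join also makes $v$ an *$r$-child* of $x$, for as long as $x$ has heard no announcement by $v$ with a higher candidate number.

**Rule 4. Pinging.** When the announcement of a candidate of $r$ is delivered, the head creates a *ping* with the candidate's number. A node $\prec r$ that creates or is delivered a newer ping than it holds puts it in its outbox. The ping *returns* when it is created at, or delivered to, $r$.

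**Rule 5. Sweeping.** To start a *sweep*, $r$ floods a numbered *query* that specifies a contribution for each node. Every node remembers the newest query of $r$ that it has heard in any transmission, whether addressed to it or not. Once it has joined $r$, it keeps this query in its outbox.

A joined node makes one *report* for its newest query, as soon as the reports of all its current $r$-children for that query have been delivered. The report is the sum of theirs and its own contribution. Node $r$ forms the *result* of the sweep in the same way. There are two kinds of query in phase $t$.

- In a **census**, each node $w$ of $r$-depth $t$ contributes the mass $(y_w[0],1)$, and the others contribute zero.
- A **test** specifies the current batch, its hash functions and an interval $I$ of positions. Each link of the batch with position in $I$ contributes $+1$ at its tail and, if it has landed, $-1$ at its head.

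---

**Algorithm 1: Quantized Average Consensus via Ranked Exits**

Each node $r$ follows Rules 1–5, sets $(Y,Z)=(0,0)$, and does the following for $t=0,1,2,\dots$.

1. Take a census and add its result to $(Y,Z)$. If the result is $(0,0)$, flood $(Y,Z)$ as the *answer* and end the search.
2. For $i=0,\dots,\lfloor\log p\rfloor$, launch batch $i$ and repeat the following *round*.
   - (a) Let $I$ be the set of all possible positions, and test $I$. If the result is zero, the batch is finished.
   - (b) While $|I|>1$, test the lower half of $I$. Replace $I$ by that half if the result is positive, and by the upper half otherwise.
   - (c) Test the remaining position. If the result is positive, announce the link at that position as candidate, wait until its ping returns, and then drop it.

A node that issues or hears the answer broadcasts it once, outputs $Y/Z$ (or its floor), and halts.

---

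**Example 1.** Take the digraph used in [5], with links $v_1\to v_2$, $v_1\to v_3$, $v_2\to v_4$, $v_3\to v_1$, $v_3\to v_2$, $v_4\to v_3$ and initial values $5,3,7,2$. Suppose that $v_1\prec v_3\prec v_2\prec v_4$, and that $v_1\to v_3$ is first in the order of $v_1$. Then $\pi(v_1)=v_3$. If $v_3$ tries $v_3\to v_1$, its ping returns through $v_1$, so it settles on $v_3\to v_2$. Node $v_2$ settles on $v_2\to v_4$. The censuses of $v_4$ give $(2,1),(7,1),(8,2),(0,0)$, and the answer is $17/4$.

**Remark 1.** Algorithm 1 uses no clock. A searching node cannot tell whether its candidate is its exit or its ping is late, and it behaves identically in the two cases.

## V. CONVERGENCE AND COST OF THE RANKED EXITS ALGORITHM

We first prove correctness. We then establish two probabilistic estimates and use them to count transmissions.

Call $w\in B(r)$ *attached* to $r$ if, for each node $z\ne r$ on its $r$-route, the join of $z$ for $r$ has been delivered over $e(z)$. A link is *registered* if it has landed and its head is attached. Both properties are permanent, and registered links are good.

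**Proposition 1.** *For all ranks, hash functions and delays, the following hold.*

1. *The candidates of each $r\ne v^*$ are finitely many links preceding $e(r)$, followed by $e(r)$, which is never dropped.*
2. *If a round passes step (a) and later ends, then the first link of the batch that was unregistered at its start is registered at its end.*
3. *Every node obtains $q$ and halts.*

*Proof.* At first, suppress the flooding of the answer, so that no node halts. We use induction on rank. Fix $r$, and assume statement 1 and the flood properties below for all lower nodes.

*Chains.* Let $z_0,\dots,z_l=r$ be distinct nodes such that, for $j<l$, we have $z_j\prec r$ and $z_{j+1}$ is the head of a candidate of $z_j$. We claim that all these candidates are exits, so that the chain is the $r$-route of $z_0$.

Otherwise, some $z_{j+1}$ lies in $B(z_j)$. The chain does not revisit $z_j$, so by (2) it remains in $B(z_j)$. This is impossible because $r\succ z_j$.

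We now use a second induction, on the phase $t$ of $r$. The hypothesis is that all links of earlier phases are registered when phase $t$ starts. All nodes within distance $t$ of $r$ are then attached, and by Rule 2 their depths equal their distances.

*Floods.* A flood of phase $t$ is broadcast by exactly these nodes, since it reaches them along shortest paths. They broadcast the floods of phase $t$ in the order of issue, because links and forwarding preserve that order. In particular, a candidate lands before its announcement is delivered, and a join is delivered before the other items of its outbox that are sent over the same candidate.

*Sweeps end.* Suppose that a sweep of $r$ never ends. Eventually every lower node $v$ holds its exit. The tails of its earlier candidates forward all its later floods, so their heads hear the last announcement. From some time onward, therefore, every child relation follows a pointer $\pi$.

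Every joined node hears the query, as we see by induction on the time of joining. A node that joined through a landed link hears the query from the tail of that link. A node that joined through $v$ hears it when $v$ floods it while holding its exit. Since the pointers are acyclic, induction from the leaves shows that every joined node reports and that its report is delivered over its exit. Thus $r$ obtains a result, which is a contradiction.

*Sweeps count correctly.* A contribution enters the result along a chain of reports made at increasing times. Each node reports only once, so the nodes of this chain are distinct, and the chain is an $r$-route whose joins have been delivered over exits. Hence each contribution is counted at most once, and only if its node is attached when the sweep ends. Conversely, a node attached when the sweep starts is counted, because each later node on its route waits for the preceding one.

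All nodes of depth $t$ are attached, so the census is exact and a test counts every term $+1$. The result of a test is therefore the number of links in $I$ whose term $-1$ was not counted. A zero result implies that all links in $I$ are registered at the end of the test. A positive result implies that some link in $I$ was unregistered at its start.

*Pings.* If a candidate of $r$ is good, its ping eventually follows the $r$-route of its head and returns. Conversely, if a ping returns, its first receipts form a chain of distinct nodes. This chain is the $r$-route of the head, and a join preceded the ping at every step. So the candidate is registered.

*Rounds.* Throughout step (b), all links of the batch before $I$ are registered. Also, some link at or before the upper end of $I$ was unregistered at the start of the round. If step (c) ends, all links up to and including the final position are registered. This proves statement 2, and shows that each batch has finitely many rounds.

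A finished batch is entirely registered, which maintains the hypothesis on phases. A batch without bad links finishes. The batch containing $e(r)$ cannot finish, so one of its rounds waits forever on a bad candidate. All earlier links are registered, so this candidate is $e(r)$.

A census gives $(0,0)$ only if all nodes lie in $B(r)$, that is, only if $r=v^*$. This completes statement 1. Node $v^*$ has no bad links and reaches an empty census by phase $D+1$, with $Y=\sum_v y_v[0]$ and $Z=n$.

Finally, restore the answer. The execution is unchanged until $v^*$ issues it. At that time all nodes are attached to $v^*$, so all other nodes already hold their exits. The answer then reaches every node. ∎

Call a set $F$ of nodes $\prec r$ *$r$-closed* if, for each $v\in F$, it contains every head $\prec r$ of the links up to and including $e(v)$ in the order of $v$. Such a set contains $X(v)$ for each $v\in F$. Unions of $r$-closed sets are $r$-closed, and $B(r)\setminus\{r\}$ is $r$-closed by (2).

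**Proposition 2.** *Fix all hash functions, and let the rank order be uniformly random. Fix a node $w$ and an integer $1\le\rho\le n$, and let $r$ be the $\rho$-th highest node. Each of the following holds with probability at least $1-2^{-\kappa}$.*

1. *Node $w$ lies in at most $2\kappa$ basins.*
2. *If $w\prec r$, then $w$ lies in an $r$-closed set of size at most $\kappa n/\rho$.*

*Proof.* 1) Reveal the nodes in increasing order of rank. When $j$ nodes remain, the pointers of the revealed nodes are determined. So is the first unrevealed node on the pointer path from $w$. Node $w$ belongs to the basin of the next revealed node exactly when these two nodes coincide, which has conditional probability $1/j$. The number $S$ of basins containing $w$ therefore satisfies

$$
\mathbb E\,2^S=\prod_{j=1}^n\left(1+\frac1j\right)=n+1 .
$$

By Markov's inequality, $\Pr(S>2\kappa)\le(n+1)2^{-2\kappa}\le2^{-\kappa}$.

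2) Consider the following recursive procedure, used only in the analysis.

> Climb$(v)$: For each link in the order of $v$, let $x$ be its head. While $x\prec v$, set $x:=$ Climb$(x)$. If now $x\succ v$, return $x$. Otherwise go to the next link.

By induction on rank, Climb$(v)$ reads exactly the links up to and including $e(v)$. It returns the first node $\succ v$ on the pointer path from $v$.

Start with $x=w$, and repeat $x:=$ Climb$(x)$ while $x\prec r$. Say that a node is *met* if it is $w$ or is read as a head. A met node $\prec r$ is passed back through the pending calls until it equals the argument of one of them or becomes the argument of a new call. So Climb is called on every met node $\prec r$, and these nodes form an $r$-closed set. When a node $\succeq r$ is met, all pending calls return it and the procedure stops.

Reveal each node's place in the rank order when it is first met. The next new node is determined by the places already revealed. As long as none of these is among the top $\rho$, the new node is among the top $\rho$ with conditional probability at least $\rho/n$. The probability of meeting more than $\kappa n/\rho$ nodes $\prec r$ is thus at most $(1-\rho/n)^{\kappa n/\rho}\le2^{-\kappa}$. ∎

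**Proposition 3.** *Let $A'\subseteq A$ be fixed nonempty sets of links with $|A'|\ge|A|/2$, and let $f$ be a hash function. With probability at least $1-16\cdot2^{-\kappa}$, at most $50\kappa$ links $e\in A$ satisfy $f(e)\le2\min_{A'}f$.*

*Proof.* We may assume that $|A|>50\kappa$. Put $\theta=\lceil16\kappa p/|A|\rceil$. Since $|A|\le p$, we have $2\theta\le34\kappa p/|A|<p$.

The number of links in $A'$ with $f\le\theta$ has mean at least $8\kappa$. By (1), it is zero with probability at most $8\cdot2^{-\kappa}$. The number of links in $A$ with $f\le2\theta$ has mean at most $34\kappa$. By (1) with $\alpha=16\kappa$, it exceeds $50\kappa$ with probability at most $8\cdot2^{-\kappa}$. ∎

**Theorem 1.** *In the model of Section II, Algorithm 1 always reaches exact average consensus and terminates. For every digraph, initial values and fixed delay functions, it uses*

$$
O(nD\log^9N)
$$

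*transmissions of $O(\log N+\log(K+1))$ bits, both in expectation and with probability at least $1-N^{-6}$.*

*Proof.* Correctness is Proposition 1. Two ranks coincide with probability at most $N^{-6}/2$. Condition on distinct ranks, so that the rank order is uniform.

*Number of rounds.* Fix $r,t,i$ and all random choices except $g=g_{r,t,i}$. These choices determine whether and when the batch is launched.

Items for $r$ have no effect on the searches of lower nodes. A join for $r$ is sent only upon joining or upon announcing a candidate, and the delays do not depend on the traffic. Hence, until the batch finishes, its links become registered exactly when they would if $r$ did nothing after the launch. These times, possibly infinite, do not depend on $g$.

List the links of the batch by decreasing registration time, breaking ties by key. At every step the unregistered links form a prefix of this list. By statement 2 of Proposition 1, each round but the last registers the link of least position in such a prefix. The number of rounds is therefore at most one more than the number of *records*, that is, links whose position is smaller than that of every earlier link in the list.

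A record with index in $(2^j,2^{j+1}]$ has a $g$-value at most the minimum over the first $2^j$ links. By Proposition 3, there are at most $50\kappa$ such records, except with probability $16\cdot2^{-\kappa}$. Outside these exceptions, a batch has $O(\log^2N)$ rounds.

A round has $O(\log N)$ sweeps, a phase has $O(\log N)$ batches, and there are at most $D+2$ phases. Let $\Gamma$ be the largest total number of launches, queries, announcements and answers in one search. Then

$$
\Gamma=O(D\log^4N).\tag{3}
$$

*Nodes that join a search.* Let $r\ne v^*$ be the $\rho$-th highest node. Its basin does not depend on its own hash functions. Neither does the set $A$ of bad links in the first phase that contains one. The bad links launched by $r$ are those in the first batch that meets $A$. By Proposition 3 with $A'=A$, there are at most $50\kappa$ of them, except with probability $16\cdot2^{-\kappa}$.

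For each of their heads $\prec r$, take the $r$-closed set given by Proposition 2. Let $F(r)$ be the union of these sets with $B(r)\setminus\{r\}$, and put $F(v^*)=\mathcal V\setminus\{v^*\}$. The set $F(r)$ is $r$-closed and contains every head $\prec r$ of a launched link. It therefore contains every node that joins $r$. If each node lies in at most $2\kappa$ basins, then

$$
\sum_r|F(r)|\le2\kappa n+\sum_{\rho=1}^n\frac{50\kappa^2n}{\rho}=O(n\log^3N).\tag{4}
$$

Moreover, $X(v)\subseteq B(v)$ for all $v$, and $X(v)\subseteq F(r)$ for $v\in F(r)$. Hence

$$
\sum_r|X(r)|\le2\kappa n,\qquad \sum_{v\in F(r)}|X(v)|\le2\kappa|F(r)|.\tag{5}
$$

*Total.* A flood of $v$ costs at most $|X(v)|$ transmissions. A node that joins $r$ puts at most $3\Gamma$ items in that outbox. It also resends at most four of them for each of its own candidates. The cost is therefore at most

$$
\Gamma\sum_r|X(r)|+7\Gamma\sum_r\sum_{v\in F(r)}|X(v)|,
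$$

which is $O(nD\log^8N)$ by (3)–(5). A message has $O(\log^2N+\log(K+1))$ bits. Splitting it into $O(\log N)$ pieces sent in the same step gives the stated length and cost.

We have used Proposition 2 for all $w,\rho$, and Proposition 3 for all $r$ and all $r,t,i,j$. These are at most $5N^4$ events, each failing with probability at most $16N^{-20}$. Including ties of ranks, the total failure probability is at most $N^{-6}$.

In every execution, a search has $O(N^2)$ rounds by Proposition 1. Thus $\Gamma=O(N^2\log N)$, and the cost is $O(N^5\log^2N)$. The failure event consequently adds $O(1)$ to the expectation. ∎

**Remark 2.** After step 0, every transmission is triggered by an arrival. If all delays happen to be at most $\tau$, the running time is at most $\tau$ times the cost.

## VI. LOWER BOUND AND COMPARISONS

We now compare Algorithm 1 with all possible protocols. A protocol may depend on the parameters $n,D,K$ below. It may use unbounded messages and memory, the common clock $k$, and private or shared random bits.

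**Theorem 2.** *Let $224\le D\le n$. Consider the networks with identifiers in $\{1,\dots,n\}$, hence at most $n$ nodes, that have at most $2n$ links and diameter at most $D$. Suppose that on each of them, for all initial values and delays, a protocol achieves the same one of the following goals with probability at least $2/3$:*

- *(a) quantized average consensus, where $K\ge D$;*
- *(b) exact average consensus, where $K\ge1$;*
- *(c) quantized average consensus with termination, where $K\ge2$.*

*Then its expected cost is $\Omega(nD)$ for some such network, initial values and fixed delay functions.*

*Proof.* Let $C$ be the supremum of the expected cost, and assume that it is finite. Put $L=\lfloor D/112\rfloor\ge2$ and $s=\lfloor n/(8L)\rfloor\ge14$. Identifiers are assigned once and for all, and executions on different networks use the same random bits.

*Construction.* There is a hub $v_0$ with $s$ *spokes*. Spoke $i$ consists of the nodes other than $v_0$ on the cycle

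$$
v_0\to b_{i,1}\to\cdots\to b_{i,L}\to o_i\to c_{i,1}\to\cdots\to c_{i,L}\to v_0 .
$$

These nodes have initial value 0. *Generation* $t$ consists of a node $u_t$ with links to $s$ *relays*. The hub has a link to $u_1$. Relay $i$ of generation $t$ has a single out-link, either to $c_{i,1}$ or to $u_{t+1}$.

An *open network* $O_t$ contains generations $1,\dots,t$. In each of them, exactly one relay points to the next generation. Node $u_{t+1}$ is absent, and messages on the link toward it are discarded. Let $M_t$ be the expected total number of transmissions by spoke nodes in $O_t$. We start with $O_0$, with unit delays, and construct the others in turn.

For $t\le L-1$, a time $T$ and a value $\xi$, let $W(T,\xi)$ be $O_t$ with generation $t+1$ added. The new nodes have initial value $\xi$, and every new relay points to its spoke. The out-links of the new relays have $a_e(k)=\max\{k,T\}+1$, and the other new links have unit delay.

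This network is strongly connected. It has at most

$$
1+s(2L+1)+L(s+1)\le4sL\le n/2
$$

nodes and at most twice as many links as nodes. All distances to and from the hub are at most $2L+1$, so its diameter is at most $D$.

Through step $T$, the old nodes act in $W(T,\xi)$ exactly as in $O_t$. Letting $T\to\infty$ gives $M_t\le C$. It therefore suffices to construct, for $t\le L-2$, an open network with

$$
M_{t+1}\ge M_t+sL/200 .\tag{6}
$$

Indeed, (6) gives $C\ge(L-1)sL/200=\Omega(nD)$.

*Choosing the new values.* Let $A_i(\xi)$ be the event that the behavior of $o_i$ in $O_t$ would meet the goal for the average of $W(T,\xi)$. This event does not depend on $T$. We choose $\xi$ so that

$$
\sum_i\Pr(A_i(\xi))\le s/2 .\tag{7}
$$

In case (a), the averages for $\xi=0$ and $\xi=K$ differ by at least $2(s+1)K/n\ge2$. In case (b), they are distinct. In both cases $A_i(0)$ and $A_i(K)$ are disjoint, so one of the two values satisfies (7).

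In case (c), we always take $\xi=0$. Suppose that $\Pr(A_i(0))>1/3$. Then, for some $T$, node $o_i$ halts with output 0 by step $T$ with probability above $1/3$. Double the size of $W(T,0)$ by adding nodes of value 2. Give each a link from $u_{t+1}$, and a link to the hub that delivers nothing through step $T$. The resulting network is admissible and has average 1, so the protocol fails on it with probability above $1/3$. This contradiction proves (7).

*Many spokes must become active.* Let $\varepsilon=10^{-3}$. Since $M_t$ is finite, we can choose $T$ so that the expected number of spoke transmissions after step $T$ in $O_t$ is at most $\varepsilon$. Let $Q$ be the event that there are none. Then $\Pr(Q)\ge1-\varepsilon$.

In $W=W(T,\xi)$, let $\theta_i$ be the first step after $T$ at which $b_{i,L}$ or $c_{i,L}$ transmits. Every node of spoke $i$ other than $b_{i,1}$ and $c_{i,1}$ hears only its predecessor on the spoke. On $Q$, such a node acts as in $O_t$ until it receives a message that its predecessor sent after step $T$. This has two consequences on $Q$.

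- If $\theta_i<\infty$, then all of $b_{i,1},\dots,b_{i,L}$ or all of $c_{i,1},\dots,c_{i,L}$ transmit during $(T,\theta_i]$.
- If $\theta_i=\infty$, then $o_i$ acts forever as in $O_t$.

The protocol succeeds on $W$ with probability at least $2/3$. The second consequence and (7) therefore give

$$
\sum_i\Pr(Q,\ \theta_i<\infty)\ge s\left(\tfrac23-\varepsilon-\tfrac12\right)>\tfrac s7 .
$$

Choose $T'>T$ so that $H=\mathbf 1_Q\,|\{i:\theta_i\le T'\}|$ satisfies $\mathbb EH\ge s/7$.

*Reopening the network.* Form an open network $O^i$ from $W$ by two changes. First, point the new relay $i$ to the absent node $u_{t+2}$. Second, on the link $c_{i,L}\to v_0$, replace $a_e(k)$ by $\max\{a_e(k),T'+1\}$ for $k>T$.

This link is the only one from the set consisting of relay $i$ and $c_{i,1},\dots,c_{i,L}$ to the other nodes. The messages sent on it through step $T$ are the same in $W$ and $O^i$, and they arrive at the same times. Later messages arrive after $\theta_i$ in $W$ and after $T'$ in $O^i$. All other nodes therefore act identically in the two networks through step $\min\{\theta_i,T'\}$.

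Suppose that $Q$ holds and that $\theta_j\le\theta_i\le T'$ with $j\ne i$. Then spoke $j$ makes at least $L$ transmissions after step $T$ in $O^i$. Summed over $i$, the networks $O^i$ thus have at least $LH(H-1)/2$ spoke transmissions after step $T$. Since $s\ge14$, Jensen's inequality gives

$$
\mathbb E[H(H-1)]\ge\frac s7\left(\frac s7-1\right)\ge\frac{s^2}{98}.
$$

Hence some $O^i$ has at least $sL/196$ expected spoke transmissions after step $T$. Through step $T$ its spokes act as in $O_t$, which contributes at least $M_t-\varepsilon$. Take this network as $O_{t+1}$. Since $sL\ge28$, we have $sL/196-\varepsilon\ge sL/200$, and (6) follows. ∎

With $N=n$, Theorems 1 and 2 place the optimal worst-case expected cost between $\Omega(nD)$ and $O(nD\log^9n)$ in each of the cases (a)–(c). For a smaller range $224\le K<D$, case (a) with $K$ in place of $D$ gives $\Omega(nK)$.

**Remark 3.** The hub has the same identifier in all these networks, so Theorem 2 also holds with a designated root. The factor $D$ that separates it from the echo algorithm [8] is therefore caused by the one-way links.

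**Remark 4.** Algorithm 1 also works when a node has numbered outgoing links and does not know the identifiers of its out-neighbors. A key then consists of the tail's identifier and the link number, and a broadcast is replaced by one copy per link carrying that number. For bounded out-degree this gives $O(nD\log^9N)$ expected point-to-point messages. On the same digraphs, the deterministic bound of [9] is $O(n^2)$.

## VII. CONCLUSIONS

We have studied average consensus among nodes that have identifiers and know their out-neighbors, but not their in-degree, the exact network size or the delays. Under the conditions of Theorem 2, the optimal worst-case expected number of broadcasts is $nD$ up to logarithmic factors. An event-triggered algorithm attains this bound with short messages, returns the exact average, and detects termination.

The algorithm bounds the total number of transmissions, and does not balance them among nodes or keep memory constant. Its cost bound needs delays that are independent of its random choices, although its correctness does not. It remains open whether the same cost can be attained deterministically, how far the logarithmic factors can be reduced, and what the optimal cost is without termination when $K$ is much smaller than $D$.
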